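# Polynomial-Time Imputation from Valid Logistic Models under Arbitrary Missingness at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputation by chained equations asks for one regression per incomplete variable and no model of why values are missing. Even when all regressions are correctly specified and the data are missing at random, it has been unknown whether any efficient procedure can turn this input into correct imputations. We answer the question for logistic regressions. Suppose that $k$ binary variables can be missing, the regressions have $D$ coefficients of total magnitude $B$, and every record is complete with probability at least $\delta$. We impute within total variation $\varepsilon$ in time $2^{O(k)}(2DB)^{O(\log(2/\delta))}\varepsilon^{-O(1)}$, for every covariate distribution and every missing-at-random mechanism. The algorithm makes a forecast of the incomplete record indistinguishable from the data by a family of low-degree tests. It uses only statistical queries, and we prove that every such algorithm needs an exponent of $\Omega(\log(1/\delta))$. Missingness at random is thus statistically ignorable but has a computational price, whose order we determine.

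## 1 Introduction

We study the computational cost of filling in missing data. A record consists of covariates $Z$, which are always observed, and variables $X$, of which a random subset $M$ is hidden. The data are *missing at random* (MAR) [1] if the probability of each pattern depends only on the values it leaves visible:
$$\Pr[M=m\mid X,Z]=\Pr[M=m\mid X_{-m},Z].$$
Under MAR the mechanism factors out of the likelihood, so it need not be modeled. Multiple imputation by chained equations (MICE) [2] accordingly takes only one regression per incomplete variable as input. For binary variables the usual choice is
$$\operatorname{logit}\Pr[X_j=1\mid X_{-j},Z]=\langle\theta_j,\phi_j(X_{-j},Z)\rangle .$$
The regressions are called *valid* if each contains the true conditional law [3]. Validity does not make them easy to fit. Their predictors are themselves incomplete, the complete records are a biased sample, and the observed-data log-likelihood is not concave.

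Existing analyses of MICE assume that its Markov chain has a stationary law [3], restrict the patterns [4], or work at the population level with unrestricted conditionals [5]. Näf et al. [6] show that the conditionals are identified under MAR, and stress that this does not control the estimation errors that propagate through the iterations. This leaves a basic question open: *do valid regressions suffice for any polynomial-time procedure to impute correctly under arbitrary MAR?*

We show that they do whenever the probability of a complete record is bounded below by a constant, and we determine how the exponent depends on that constant. Our algorithm forecasts the whole incomplete record, including its pattern. The mechanism is arbitrary, so this forecast need never become accurate. We prove that passing certain low-degree tests is enough for the complete-data law decoded from it to be accurate.

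**Our contributions.** Let $\delta$ be a lower bound on the probability that a record is complete.

1. We construct a test that is a polynomial of degree $O(\log(2/\delta))$ in the unknown coefficients, and whose bias bounds the squared Hellinger error of the decoded law. The degree does not depend on the size of the coefficients, the number of variables, or the target accuracy.

2. We give an imputation algorithm with a finite-sample guarantee. For each fixed $\delta$ it runs in polynomial time, with any number of covariates and logarithmically many incomplete variables. To our knowledge, no such guarantee was known for arbitrary MAR even with two incomplete variables.

3. We prove that statistical query algorithms need complexity $d^{\Omega(\log(1/\delta))}$ with $d$ covariates, which matches the algorithm. The bound holds for main-effects regressions, on a family where $O_\delta(\log d)$ records suffice without computational limits.

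## 2 Imputation and Valid Models under Missingness at Random

### 2.1 Imputation with an Unknown Mechanism

**Settings.** Let $X\in\mathcal X=\{0,1\}^k$. The covariate $Z$ has an arbitrary law, and $P_z$ is the law of $X$ given $Z=z$. We identify a partial observation with the subcube $O\subset\mathcal X$ of its possible completions, and write $\mathcal S$ for the set of all $3^k$ subcubes. Complete records are singletons, and we abbreviate a subscript $\{x\}$ by $x$. The learner receives independent copies of $(Z,O)$.

**Definition 2.1 (Imputation Error).** An imputer is a randomized map from $(Z,O)$ to a completion $\hat X$. Its error is the total variation distance between the laws of $(Z,O,\hat X)$ and $(Z,O,X)$.

**Assumption 2.2.** The learner knows $\delta\in(0,1]$, $B\ge1$ and feature maps $\phi_1,\dots,\phi_k$ with entries in $[-1,1]$.

1. (MAR) There are numbers $\pi_S(z)\ge0$ with $\sum_{S\ni x}\pi_S(z)=1$ for all $x,z$, such that $\Pr[O=S\mid X=x,Z=z]=\pi_S(z)$ whenever $x\in S$.
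2. (Positivity) $\pi_x(z)\ge\delta$ for all $x,z$.
3. (Validity) The $k$ logistic regressions hold with some $\theta^\star=(\theta_1^\star,\dots,\theta^\star_k)\in\mathbb R^D$ satisfying $\|\theta^\star\|_1\le B$.

The mechanism $\pi$ is unknown and may depend on $z$ in any measurable way. The regression families need not be compatible at parameters other than $\theta^\star$. Given $Z=z$, the observation has law
$$o_S(z)=\pi_S(z)P_z(S).$$

### 2.2 Valid Regressions Imply a Log-Linear Law

Logistic conditionals lie strictly between 0 and 1, so $P_z$ is positive. Switching on the coordinates of $x$ one at a time, as in Brook's lemma [7], gives
$$\log\frac{P_z(x)}{P_z(0)}=\sum_{j}x_j\big\langle\theta_j^\star,\phi_j(x_1,\dots,x_{j-1},0,\dots,0,z)\big\rangle=:\langle\theta^\star,\phi(x,z)\rangle. \tag{1}$$
The map $\phi$ is known and has entries in $[-1,1]$. In particular $P_z(x)\ge 2^{-k}e^{-2B}$. Equation (1) is the only consequence of validity that we use. Further related work appears in Appendix A, and all proofs are in Appendix C.

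## 3 Indistinguishability and Accuracy under Positivity

In this section we fix $z$ and drop it from the notation. For laws on $\mathcal X$, let $H^2(P,R)=\sum_x(\sqrt{P(x)}-\sqrt{R(x)})^2$. Recall that $\mathrm{TV}\le H$ and $H^2\le 2$.

### 3.1 Decoding a Forecast

**Definition 3.1 (Forecasts).** Let $\mathcal F$ be the polytope of probability vectors $f$ on $\mathcal S$ such that, for all $x$ and $S$,
$$f_x\ge\delta2^{-k}e^{-2B},\qquad \sum_{x\in\mathcal X}f_x\ge\delta,\qquad \delta f_S\le\sum_{x\in S}f_x .$$

The true law $o$ belongs to $\mathcal F$, because $o_x\ge\delta P(x)$ and $o_S\le P(S)$.

**Definition 3.2 (Capped Decoder).** For $f\in\mathcal F$, let $R=R_f$ be the law on $\mathcal X$ that maximizes $\sum_Sf_S\log R(S)$ subject to $R(x)\le 8f_x/\delta$ for all $x$. Set
$$G_f(x)=\sum_{S\ni x}\frac{f_S}{R(S)},\qquad \mu=G_f-\min_xG_f(x),\qquad \kappa=1+\mu .$$

Without the caps, this is the maximum likelihood construction of Gill et al. [8]. The caps keep the implied probability $f_x/R(x)$ of a complete record at or above $\delta/8$, and $\mu$ is their Lagrange multiplier.

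### 3.2 Low-Degree Tests Certify Accuracy

Let $L=\log(16/\delta^2)$ and let $r$ be the smallest odd integer with $r\ge40L$. Define
$$T(v)=\sum_{i=0}^{r-1}\frac{v^i}{i!},\qquad W(v)=\Big(\frac v{2L}\Big)^r .$$

**Definition 3.3 (Tests).** For $f\in\mathcal F$ and $\theta\in\mathbb R^D$, let $u_\theta(x)$ be $\langle\theta,\phi(x)\rangle-\log R(x)$ minus its mean under $R$. The test $q_\theta=q^1+q^2+q^3\in\mathbb R^{\mathcal S}$ is given by
$$
\begin{aligned}
q^1_S&=\mathbb E_R[T(u_\theta)\mid S],\\
q^2_x&=\tfrac4\delta\,\mu(x)\,\mathbb E_R[T(u_\theta)],\\
q^3_x&=5e^L\sum_{x'}f_{x'}\big(\kappa(x)+\kappa(x')\big)\,W\big(u_\theta(x)-u_\theta(x')\big),
\end{aligned}
$$
where $q^2$ and $q^3$ vanish on incomplete observations.

Since $u_\theta$ is affine in $\theta$, every entry of $q_\theta$ is a polynomial in $\theta$ of degree at most $r$.

**Theorem 3.4 (Low-Degree Certificate).** *Under Assumption 2.2, every $f\in\mathcal F$ satisfies*
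$$\langle o-f,\;q_{\theta^\star}\rangle\;\ge\;\frac\delta2\,H^2(P,R_f).$$

**Remark 3.5.** (1) The test $q^1$ is a truncated, unnormalized density ratio $P/R$, averaged over the completions of the record. The test $q^2$ pays for the bias caused by the caps. The test $q^3$ pays for the truncation. Selection can distort the log-odds among complete records by only $O(L)$, so larger discrepancies show up in them with a known sign.

(2) The inequality has no additive error. This keeps $\varepsilon$ out of the degree and lets us average over any law of $Z$.

## 4 Audit-Impute: An Algorithm for Arbitrary MAR

We do not know $\theta^\star$, so we test every coefficient of the polynomial $q_\theta$. Lemma C.5 gives an explicit expansion
$$q_\theta=\sum_{i=1}^N\Theta_i\,\Psi_i(z,f),\qquad \Theta=(1,\theta)^{\otimes r},\quad N=(D+1)^r. \tag{2}$$
The vectors $\Psi_i(z,f)\in\mathbb R^{\mathcal S}$ do not depend on $\theta$, and their entries are bounded by $V=(21B)^re^{2k+3L+6}$. Algorithm 1 applies the boosting loop of multicalibration and outcome indistinguishability [9, 10] to these vectors.

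**Algorithm 1: Audit-Impute**

1. Set $\tau=\delta\varepsilon^2/(24(1+B)^r)$ and $\xi=\tau/(3^kV^2)$. Let $f(z)$ be uniform on the singletons for every $z$.
2. Using fresh records, compute for every $i\le N$ an estimate $\hat v_i$ within $\tau$ of
$$v_i=\mathbb E\big[\Psi_i(Z,f(Z))_O-\langle f(Z),\Psi_i(Z,f(Z))\rangle\big].$$
3. If some $|\hat v_i|>2\tau$, replace $f(z)$ by the Euclidean projection of $f(z)+\xi\operatorname{sign}(\hat v_i)\Psi_i(z,f(z))$ onto $\mathcal F$, and return to Step 2.
4. Otherwise, output the imputer that draws $\hat X$ from $R_{f(Z)}(\cdot\mid O)$.

The function $f$ is stored as the list of chosen indices and signs. It is evaluated at a new $z$ by replaying the updates.

**Theorem 4.1 (Polynomial-Time Imputation).** *Under Assumption 2.2, for $\varepsilon,\beta\in(0,1)$, Algorithm 1 outputs an imputer with error at most $\varepsilon$ with probability at least $1-\beta$. It uses*
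$$2^{O(k)}(2B)^{O(\log(2/\delta))}\varepsilon^{-O(1)}\log(2D/\beta)$$
*records. Training and imputing take time*
$$2^{O(k)}(2DB)^{O(\log(2/\delta))}\varepsilon^{-O(1)}\log(2/\beta).$$

**Remark 4.2.** If one-way functions exist, a superpolynomial dependence on $k$ is unavoidable, even with $\theta^\star$ known and missingness independent of the data. Quadratic penalties can make $X$ equal, with overwhelming probability, the wire values of a circuit on a uniform input. Imputing the input from the output then inverts the circuit.

## 5 Structure of Hard Mechanisms

If missingness depends on $Z$ alone, one can fit the regressions to the complete records, at a cost polynomial in $1/\delta$. General MAR behaves differently: the mechanism can erase every low-degree correlation between the observation and the covariates.

**Proposition 5.1 (informal, see Proposition C.8).** *For every $t\ge4$ there are a main-effects logistic model that depends on $8t$ uniform binary covariates and an MAR mechanism with $\delta=e^{-36t}$. Up to an arbitrarily small error, the observation is independent of any $t$ of the covariates.*

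A statistical query algorithm [11] accesses the data by asking for expectations of functions $\psi(Z,O)\in[-1,1]$. Each answer may be off by a given tolerance, and computation is unrestricted. Algorithm 1 is such an algorithm, with tolerance $\tau/(2V)$.

**Theorem 5.2 (Optimality of the Exponent).** *Fix $\delta$ such that $t=\lfloor\log(1/\delta)/36\rfloor\ge4$, and let $k=2^{8t+2}$. For all large $d$ there is a family of instances of Assumption 2.2 with $Z$ uniform on $\{\pm1\}^d$, features $\phi_j=(1,x_{-j},z)$ and $B=O_\delta(\log d)$, with the following property. For every algorithm making at most $d^{t/4}$ queries of tolerance $d^{-t/4}$, there are legal answers under which its imputation error exceeds $1/4$ with probability $1-o(1)$ on a random member of the family.*

Algorithm 1 solves these instances with $d^{O(\log(1/\delta))}$ queries. The optimal exponent is therefore $\Theta(\log(1/\delta))$.

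**Remark 5.3.** The obstacle is computational. Under the true mechanism, a candidate $P'$ has observed likelihood ratio $P'_Z(O)/P_Z(O)$, which does not involve $\pi$. The two observed laws have squared Hellinger distance at least $\delta\,\mathbb EH^2(P_Z,P'_Z)$. If this expectation is at least $\varepsilon^2$, then $P'$ beats the truth in likelihood on $n$ records with probability at most $e^{-n\delta\varepsilon^2/2}$. The hard family has at most $d^{8t}$ members, so exhaustive search needs only $O(t\log d/(\delta\varepsilon^2))$ records.

## 6 Conclusion

Valid logistic regressions suffice for polynomial-time imputation under every MAR mechanism with constant positivity. The exponent grows like $\log(1/\delta)$, and statistical query algorithms cannot do better. Natural next steps are continuous incomplete variables and large models with tractable conditional sampling.

## A Related Work

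**Imputation under MAR.** Liu et al. [3] are closest in their modeling assumption. They study consistency with valid models, conditional on the existence of a stationary law for the imputation chain. Zhu and Raghunathan [4] treat records with at most one missing value, and Hughes et al. [12] give conditions under which chained equations coincide with joint modeling. Recent nonparametric results concern population MICE [5] and global likelihood maximizers [13]. None of these gives a running time polynomial in the number of covariates. Inverse probability weighting [14] requires a correct model of the mechanism.

**Efficient Learning from Partial Observations.** Polynomial-time algorithms are known for Ising models with independent erasures [15] and for labels coarsened independently of the covariates [16]. Ising models with permanently hidden variables can encode sparse parities [17]. In our lower bound no variable is permanently hidden, and the main task is to make the complete records useless while respecting MAR. The final Fourier step follows Blum et al. [18].

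**Indistinguishability.** The boosting loop and its potential are standard [9, 10]. Gopalan et al. [19] derive loss guarantees by post-processing an indistinguishable forecast. Density ratios serve as auditing functions of the covariates in Kim et al. [20], and of covariates and labels jointly in Wu et al. [21]. Our test $q^1$ truncates a ratio of the latter kind. Linearization by polynomial approximation is also classical [22], with a degree that grows with the norm bound and the accuracy. Theorem 3.4 avoids both dependencies.

## B Computational Complexity

We count arithmetic operations and evaluations of features, exponentials and logarithms. The projection and the decoder are convex programs with at most $3^k$ variables. Appendix C treats their solutions as exact, but finite accuracy suffices.

The decoder's objective is strongly concave with modulus at least $\min_xf_x\ge\delta2^{-k}e^{-2B}$, and its maximizer satisfies $R(x)\ge f_x$ by Lemma C.1. On the region $R(x)\ge f_x/2$, the quantities $\log R$, $\mu$ and $\Psi_i$ are Lipschitz in $R$ with constants $\exp(\mathrm{poly}(k,B,L))$. The ellipsoid method therefore computes the tests, and a point of $\mathcal F$ near the projection, to any accuracy $2^{-p}$ in time $\mathrm{poly}(3^k,B,L,p)$.

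The analysis compares each iterate directly with $o$, so numerical errors do not compound. Taking $p=O(k+\log(V/\tau))$ changes only constants.

## C Theory

### C.1 Indistinguishability and Accuracy under Positivity

Fix $z$ and $f\in\mathcal F$. In this subsection $\mathbb E$ is expectation over independent $x,x'\sim R=R_f$, and a prime denotes evaluation at $x'$. Write $\pi(x)=\pi_x$, $\hat\pi(x)=f_x/R(x)$ and $v_\pm=\max(\pm v,0)$. We repeatedly use
$$L>2,\qquad \delta/4=e^{-L/2},\qquad 2^r\ge e^{27L}.$$

**Lemma C.1.** *The decoder is well defined and positive. Moreover:*

1. $G_f=1+\mu-\mathbb E\mu$, with $\mathbb E\mu\le1$ and $0\le\mu\le2^k/\delta$.
2. $\delta/8\le\hat\pi\le1$, and $\hat\pi(x)=\delta/8$ whenever $\mu(x)>0$.

*Proof.* The caps are positive and sum to at least 8. So a positive feasible law exists, and every feasible law leaves some cap slack. Since every $f_x>0$, the objective is strictly concave and tends to $-\infty$ as any $R(x)\to0$. The maximizer is thus unique and positive.

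The gradient of the objective is $G_f$ and the constraints are linear. By the KKT conditions, $G_f$ equals a constant $\gamma$ plus a nonnegative function supported on the tight caps. Some cap is slack, so $\gamma=\min G_f>0$ and that function is $\mu$. From $\mathbb EG_f=\sum_Sf_S=1$ we get $\gamma=1-\mathbb E\mu\in(0,1]$.

The caps say that $\hat\pi\ge\delta/8$, with equality where they are tight. Where they are slack, $\hat\pi\le G_f=\gamma\le1$. Hence $R(S)\ge\sum_{x\in S}f_x\ge\delta f_S$. Each $x$ lies in $2^k$ subcubes, so $\mu\le G_f\le2^k/\delta$. ∎

**Lemma C.2.** *Let $\Lambda(v)=e^{\min(v,5L)}$ and $\eta=e^{-35L}$. The polynomial $T$ is positive and convex, and for all real $v$,*
$$\Lambda(v)-\eta\min(v^2,1)\;\le\;T(v)\;\le\;\Lambda(v)+W(|v|).$$

*Proof.* For $v\le0$, the Lagrange remainder and the oddness of $r$ give $0\le T(v)-e^v\le|v|^r/r!$. This is at most $W(|v|)$, because $r!\ge(r/e)^r\ge(2L)^r$. It follows that $T>0$ everywhere. The same argument applies to $T''$, which is again a Taylor polynomial of even degree.

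For $0\le v\le5L$,
$$0\le e^v-T(v)\le e^{5L}\frac{v^r}{r!}\le e^{5L}\Big(\frac e8\Big)^r\Big(\frac v{5L}\Big)^r\le\eta\min(v^2,1),$$
where we used $e/8<1/e$.

For $v>5L$, we have $T(v)\ge T(5L)\ge e^{5L}-\eta$. Also $T(v)\le(v/5L)^re^{5L}\le W(v)$. ∎

Let $u=u_{\theta^\star}$, $h=P/R$ and $H^2=H^2(P,R)=\mathbb E(\sqrt h-1)^2$. By (1), $h=e^{u-a}$ with $a=\log\mathbb Ee^u$. Since $\mathbb Eu=0$,
$$\mathbb E[hu]=a+\mathrm{KL}(P\|R)\ge a\ge0. \tag{3}$$
Define
$$\Delta=u-u',\qquad \Omega=\mathbb E\big[(\kappa+\kappa')\,h\,W(\Delta_+)\big],\qquad \Gamma=\mathbb E[\mu(1+h)].$$
The next lemma shows that $q^3$ gains a multiple of $\Omega$, and that $\Omega$ controls the tails of $u$.

**Lemma C.3.**

1. $\langle o-f,q^3\rangle\ge5\Omega-\frac\delta4(H^2+\Gamma)$.
2. $P(u>4L)\le2^{-r}\Omega$ and $\mathbb E[\kappa W(|u|)]\le3\Omega$.
3. $\mathbb Eu^2\le4L^2(7H^2+\Omega)$.

*Proof.* When $\Delta>0$, we have $(\sqrt h-\sqrt{h'})^2=h(1-e^{-\Delta/2})^2\ge h\min(\Delta^2,1)/7$. Therefore
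$$\mathbb E[h\min(\Delta_+^2,1)]\le7\operatorname{Var}(\sqrt h)\le7H^2. \tag{4}$$

*Statement 1.* The quantity $\langle f,q^3\rangle=5e^L\,\mathbb E[\hat\pi\hat\pi'(\kappa+\kappa')W(\Delta)]$ vanishes because $W$ is odd. In $\langle o,q^3\rangle$, exchange $x$ and $x'$ on the event $\Delta<0$. This gives
$$
\begin{aligned}
\langle o,q^3\rangle&=5e^L\,\mathbb E\big[(\kappa+\kappa')W(\Delta_+)(\pi\hat\pi'h-\pi'\hat\pi h')\big]\\
&\ge5\,\mathbb E\big[(\kappa+\kappa')\,h\,W(\Delta_+)(2-e^{L-\Delta})\big],
\end{aligned}
$$
since $\pi\hat\pi'\ge\delta^2/8=2e^{-L}$, $\pi'\hat\pi\le1$ and $h'=he^{-\Delta}$.

If $\Delta\ge L$, the last factor is at least 1. If $0<\Delta<L$, it is at least $1-e^L$, and $W(\Delta)\le2^{-r}\min(\Delta^2,1)$. Using $\kappa+\kappa'=2+\mu+\mu'$, $\mathbb Eh=1$ and (4),
$$\langle o,q^3\rangle\ge5\Omega-5e^L2^{-r}(14H^2+\Gamma).$$
Finally, $70e^L2^{-r}\le70e^{-26L}\le\delta/4$.

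*Statement 2.* The map $v\mapsto W(v_+)$ is convex and nondecreasing. Apply Jensen's inequality over $x'\sim R$ in the $\kappa$ term of $\Omega$, and over $x\sim P$ in the $\kappa'$ term. With (3), this yields
$$\Omega\ge\mathbb E[\kappa hW(u_+)]+\mathbb E[\kappa W(u_-)]. \tag{5}$$
The first claim follows from Markov's inequality, since $W(4L)=2^r$.

Where $h<1$ we have $u<a$, and so $W(u_+)\le W(a)\le\mathbb E[hW(u_+)]$ by (3) and Jensen's inequality. As $\kappa\ge1$ and $\mathbb E\kappa\le2$, we get $\mathbb E[\kappa W(u_+)]\le3\,\mathbb E[\kappa hW(u_+)]$. Together with (5), this proves the second claim.

*Statement 3.* By symmetry, $\mathbb Eu^2=\mathbb E\Delta_+^2$. For fixed $x'$, both $h$ and $\Delta_+^2$ are nondecreasing functions of $u$, so their covariance is nonnegative. Hence $\mathbb E\Delta_+^2\le\mathbb E[h\Delta_+^2]$. Splitting at $\Delta=2L$ shows that
$$\Delta_+^2\le4L^2\big(\min(\Delta_+^2,1)+W(\Delta_+)\big).$$
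Now apply (4) and the definition of $\Omega$. ∎

**Theorem C.4 (Restatement of Theorem 3.4).** $\langle o-f,q_{\theta^\star}\rangle\ge\frac\delta2H^2$.

*Proof.* Abbreviate $T=T(u)$ and $\Lambda=\Lambda(u)$. For a function $g$ on $\mathcal X$, write $g_S=\mathbb E[g\mid S]$. MAR enters through the identity
$$\sum_S\pi_SR(S)\,g_S=\mathbb Eg. \tag{6}$$
Let $G(x)=\sum_{S\ni x}\pi_Sh_S$. Then
$$\mathbb E[Gg]=\sum_S\pi_SR(S)h_Sg_S=\sum_So_Sg_S .$$

*Step 1: the first two tests.* By Lemma C.1,
$$\langle o-f,q^1\rangle=\mathbb E[(G-G_f)T]=\mathbb E[GT]-\mathbb E[\kappa T]+\mathbb E\mu\cdot\mathbb ET,$$
$$\langle o-f,q^2\rangle=\tfrac4\delta\,\mathbb ET\cdot\mathbb E[\mu(\pi h-\hat\pi)]\ge\mathbb ET\cdot\mathbb E[\mu(4h-\tfrac12)].$$
Convexity gives $\mathbb ET\ge T(0)=1$. Add the two lines and apply Lemmas C.2 and C.3(2):
$$\langle o-f,q^1+q^2\rangle\ge A+\tfrac12\Gamma-3\Omega-\eta\,\mathbb E[G\min(u^2,1)], \tag{7}$$
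where
$$A=\mathbb E[(G-1)\Lambda]+\mathbb E\big[\mu\,(3h\,\mathbb ET-\Lambda)\big].$$

*Step 2: the truncation error.* The function $(\sqrt v-1)^2$ is convex. The value $G(x)$ is an average of the $h_S$, and each $h_S$ is an average of $h$. Two applications of Jensen's inequality and (6) give $\mathbb E(\sqrt G-1)^2\le H^2$. Since $G\le2+2(\sqrt G-1)^2$, Lemma C.3(3) yields
$$\eta\,\mathbb E[G\min(u^2,1)]\le\eta(2\mathbb Eu^2+2H^2)\le58\eta L^2(H^2+\Omega)\le\tfrac\delta4H^2+\Omega. \tag{8}$$

*Step 3: the main term.* We claim that
$$A\ge\delta H^2-\Omega. \tag{9}$$

Suppose first that $P(u>4L)>1/2$. Lemma C.3(2) gives $\Omega\ge2^{r-1}\ge2e^{5L}+2$. Also $A\ge-\mathbb E[\kappa\Lambda]\ge-2e^{5L}$ and $\delta H^2\le2$. So (9) holds.

Suppose now that $P(u>4L)\le1/2$. Then
$$e^a/2\le\mathbb E[e^u\mathbf 1\{u\le4L\}]\le\min(e^{4L},\mathbb E\Lambda).$$
Thus $\mathbb ET\ge e^a/2-\eta\ge e^a/3$, which gives $3h\,\mathbb ET\ge e^u\ge\Lambda$. The second term of $A$ is therefore nonnegative.

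For the first term, write $\Lambda=e^a\bar h$, where $\bar h=\min(h,K)$ and $K=e^{5L-a}\ge e^L/2\ge2$. By (6),
$$\mathbb E[(G-1)\bar h]=\sum_S\pi_SR(S)(h_S-1)(\bar h_S-1).$$
Since $h_S\ge\bar h_S\ge0$,
$$(h_S-1)(\bar h_S-1)\ge(\bar h_S-1)^2-(h_S-\bar h_S).$$
Keep the square only for singletons, and use positivity and (6):
$$\mathbb E[(G-1)\bar h]\ge\delta\,\mathbb E(\bar h-1)^2-\mathbb E(h-\bar h).$$
Pointwise, $(\sqrt h-1)^2\le(\bar h-1)^2+(h-\bar h)$. This is clear for $h\le K$, and for $h>K$ it follows from $(\sqrt h-1)^2\le h-1$ and $K\ge2$. Moreover, $\mathbb E(h-\bar h)\le P(u>5L)\le2^{-r}\Omega$. As $1\le e^a\le2e^{4L}$,
$$A\ge e^a\big(\delta H^2-2^{1-r}\Omega\big)\ge\delta H^2-\Omega .$$
This proves (9).

*Step 4: conclusion.* Equations (7), (8) and (9) give
$$\langle o-f,q^1+q^2\rangle\ge\tfrac{3\delta}4H^2+\tfrac12\Gamma-5\Omega .$$
Adding Lemma C.3(1) cancels $\Omega$ and leaves at least $\frac\delta2H^2+\frac14\Gamma$. Since $\Gamma\ge0$, the theorem follows. ∎

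### C.2 Audit-Impute: An Algorithm for Arbitrary MAR

**Lemma C.5.** *Expansion (2) holds with $\|\Psi_i\|_\infty\le V$. Given $R_f$ and the features, each $\Psi_i$ is computable in time $\mathrm{poly}(3^k,r)$.*

*Proof.* Write $u_\theta(x)=\langle(1,\theta),w(x)\rangle$, where $w$ is the vector $(-\log R,\phi)$ centered under $R$. Put $b=2+k+L$. Since $f_x\le R(x)\le1$, the entries of $w(x)$ and of $w(x)-w(x')$ are at most $Bb$ in absolute value.

Let $\mathbf e_0$ be the first basis vector. The polynomials $T(u_\theta(x))$ and $W(u_\theta(x)-u_\theta(x'))$ are the inner products of $\Theta$ with
$$\sum_{j<r}\frac{w(x)^{\otimes j}\otimes\mathbf e_0^{\otimes(r-j)}}{j!}\qquad\text{and}\qquad\frac{(w(x)-w(x'))^{\otimes r}}{(2L)^r}.$$
Both tensors have entries bounded by $V_0=(21B)^re^b$. For the second, use $b^r\le r!\,e^b$ and $r\le42L$.

Substituting these tensors in Definition 3.3 defines the $\Psi_i$. As $\mu\le2^k/\delta$, their entries are at most
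$$V_0\big(1+2^{k+2}\delta^{-2}+5e^L2^{k+2}\delta^{-1}\big)\le25\cdot2^ke^{2L}V_0\le V.\qquad∎$$

**Theorem C.6 (Restatement of Theorem 4.1).** *With probability at least $1-\beta$, Algorithm 1 achieves error at most $\varepsilon$ within the stated sample and time bounds.*

*Proof.* Assume for now that all estimates are within $\tau$. Conditioning on $Z$ gives
$$v_i=\mathbb E\big\langle o(Z)-f(Z),\Psi_i(Z,f(Z))\big\rangle .$$

*Termination.* At an update, $\operatorname{sign}(\hat v_i)v_i\ge\tau$. Projection onto $\mathcal F$ does not increase the distance to $o(z)\in\mathcal F$. Hence the potential $\mathbb E\|o(Z)-f(Z)\|_2^2$ falls by at least
$$2\xi\tau-\xi^23^kV^2=\frac{\tau^2}{3^kV^2}.$$
It starts at no more than 2, so there are at most $n_0=1+2\cdot3^kV^2/\tau^2$ rounds.

*Accuracy.* At termination, $|v_i|\le3\tau$ for all $i$. Average Theorem C.4 over $Z$ and use $\|(1,\theta^\star)^{\otimes r}\|_1\le(1+B)^r$:
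$$\frac\delta2\,\mathbb EH^2(P_Z,R_{f(Z)})\le3\tau(1+B)^r=\frac{\delta\varepsilon^2}8 .$$
Therefore $\mathbb E\,\mathrm{TV}(P_Z,R_{f(Z)})\le\varepsilon/2$.

Fix $z$ and consider the law $\pi_SR(x)\mathbf 1\{x\in S\}$ on pairs $(S,x)$. By MAR, its distance from the law of $(O,X)$ is $\mathrm{TV}(P,R)$. It has the same conditional law given $S$ as $(O,\hat X)$. Its distance from the law of $(O,\hat X)$ is thus the distance between the two marginals of $S$, which is at most $\mathrm{TV}(P,R)$. The triangle inequality and averaging over $z$ bound the imputation error by $\varepsilon$.

*Resources.* By Hoeffding's inequality, $O(V^2\tau^{-2}\log(2Nn_0/\beta))$ fresh records per round make all estimates in the first $n_0$ rounds accurate with probability $1-\beta$. We stop after $n_0$ rounds in any case. Evaluating $f(z)$ takes at most $n_0$ decodings and projections. The bounds follow from
$$V/\tau=2^{O(k)}(2B)^{O(L)}\varepsilon^{-2},\qquad N=(D+1)^{O(L)},\qquad L=O(\log(2/\delta)).\qquad∎$$

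### C.3 Structure of Hard Mechanisms

Let $t\ge4$, $s=8t$ and $\mathcal Q=\{\pm1\}^s$. For $\zeta\in\mathcal Q$, let $p_\zeta$ be the law of $Y\in\mathcal Q$ obtained by flipping each coordinate of $\zeta$ independently with probability $1/20$. Expectations over $\zeta$ are uniform, and $\chi_U(\zeta)=\prod_{j\in U}\zeta_j$. Call a function on $\mathcal Q$ *$t$-flat* if its Fourier coefficients vanish for $1\le|U|\le t$.

Let $b_1$ and $b_2$ be the parities of the first and last $4t$ coordinates. Partition $\mathcal Q$ into
$$C_1=\{b_1=1\},\qquad C_2=\{b_1=-1,\ b_2=1\},\qquad C_3=\{b_1=b_2=-1\}.$$

**Lemma C.7.** *Let $g\in\mathcal Q$. For $j=1,2,3$, let $E_j\subset\mathcal Q$ differ from $C_j$ at most in the point $g$, and let $e_j:\mathcal Q\to[-2^{-s},2^{-s}]$. There is $\lambda:\mathcal Q\to[\frac12,\frac32]$ such that all three functions $\lambda(\zeta)p_\zeta(E_j)+e_j(\zeta)$ are $t$-flat.*

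*Proof.* The noise operator $\mathsf N\chi_U=0.9^{|U|}\chi_U$ is self-adjoint, and $p_\zeta(C_j)=(\mathsf N\mathbf 1_{C_j})(\zeta)$. Let $\mathcal V=\operatorname{span}\{1,b_1,b_2,b_1b_2\}$. This space is closed under products, and its nonconstant characters have degree at least $4t$.

Each $\mathbf 1_{C_j}$ lies in $\mathcal V$, has mean at least $1/4$, and has Fourier $\ell_1$ norm 1. Put
$$m_j=\mathsf N\mathbf 1_{C_j},\qquad m_j^*=\frac{\mathsf N^{-1}\mathbf 1_{C_j}}{\mathbb E\mathbf 1_{C_j}} .$$
Then $|m^*_j|\le4\cdot0.9^{-s}$ and $\mathbb E[m_i^*m_j]=\mathbf 1\{i=j\}$. For nonempty $U,U'$ of size at most $t$, it follows that
$$\mathbb E[m_j\chi_U]=0,\qquad \mathbb E[m_i^*m_j\chi_U\chi_{U'}]=\mathbf 1\{i=j,\ U=U'\}.$$

Consider $\lambda_a=1+\sum_{i}\sum_{1\le|U|\le t}a_{iU}\,m_i^*\chi_U$, and write $p_\zeta(E_j)=m_j+\rho_j$. The coefficient of $\chi_U$ in the $j$th function is
$$a_{jU}+\mathbb E[(\lambda_a\rho_j+e_j)\chi_U].$$
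So we need a fixed point of the affine map $a\mapsto\big(-\mathbb E[(\lambda_a\rho_j+e_j)\chi_U]\big)_{j,U}$.

There are at most $(8e)^t$ sets $U$. Hence, on the box $\|a\|_\infty\le3\cdot2^{-s}$,
$$|\lambda_a-1|\le36\,(8e)^t\,1.8^{-8t}\le36\cdot5^{-t}\le\tfrac12 .$$
Also $\mathbb E|\rho_j|\le\mathbb E\,p_\zeta(g)=2^{-s}$. The image of the box therefore has sup norm at most $2.5\cdot2^{-s}$, and Brouwer's theorem gives the fixed point. ∎

**The model.** There are $k=4\cdot2^s$ incomplete bits: a flag $F_g$ and a triple $A_{g1},A_{g2},A_{g3}$ for each $g\in\mathcal Q$. Define
$$\operatorname{pen}(x)=\Big(\sum_gF_g-1\Big)^2+\sum_{g,i}\Big(A_{gi}-\sum_{y\in C_i\setminus\{g\}}F_y\Big)^2 .$$
This nonnegative integer vanishes exactly at the points $x(y)$, $y\in\mathcal Q$, given by
$$F_g=\mathbf 1\{y=g\},\qquad A_{gi}=\mathbf 1\{y\in C_i\setminus\{g\}\}.$$
With $\beta_0=\frac12\log19$ and $J=k+\beta_0s2^s+t\log d$, let
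$$P_\zeta(x)\propto\exp\Big(\beta_0\sum_gF_g\langle g,\zeta\rangle-J\operatorname{pen}(x)\Big).$$
The exponent has degree two in $(x,\zeta)$. So each full conditional is a main-effects logistic regression, and the coefficients have total magnitude $O_t(\log d)$.

The points with positive penalty have total weight at most $2^ke^{\beta_0s2^s-J}\le d^{-t}$, while the others have total weight at least 1. Conditioned on zero penalty, $X=x(Y)$ with $Y\sim p_\zeta$. We call this conditioned law the *ideal model*. It is within total variation $d^{-t}$ of $P_\zeta$.

**Proposition C.8 (Formal Version of Proposition 5.1).** *There is an MAR mechanism $\pi_S(\zeta)$ on all of $\{0,1\}^k$, with $\pi_x\ge e^{-36t}$, under which the probability of every observation in the ideal model is a $t$-flat function of $\zeta$.*

*Proof.* Let $\alpha=2^{-s}/6$, $\omega=40^{-s}$ and
$$c_g(\zeta)=\frac\omega2\Big(\frac1{p_\zeta(g)}-1\Big).$$
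Since $p_\zeta(g)\ge20^{-s}$, we have $0\le c_g\le2^{-s}$. For each $g$ and $i$, let $\lambda_{gi}$ be given by Lemma C.7 with
$$E_i=C_i\cup\{g\},\quad e_i=-c_g\,p_\zeta(E_i),\qquad E_j=C_j\setminus\{g\},\quad e_j=0\quad(j\ne i).$$
The mechanism has three kinds of patterns.

1. For each $(g,i)$, reveal only the two bits $A_{gj}$, $j\ne i$, with probability $\alpha\big(\lambda_{gi}-c_g\mathbf 1\{\text{the two bits are equal}\}\big)$.
2. Reveal everything with probability $\alpha\big(\omega+2\sum_gc_g\mathbf 1\{A_{g1}=A_{g2}=A_{g3}\}\big)$.
3. Otherwise, reveal nothing.

The probabilities in 1 and 2 are nonnegative and depend only on $\zeta$ and the revealed values. Among any three bits, the number of equal pairs is 3 if all are equal and 1 otherwise. These probabilities therefore sum to
$$\alpha\Big(\omega+\sum_{g,i}\lambda_{gi}-\sum_gc_g\Big)\le\alpha(1+4.5\cdot2^s)\le1 .$$
The sum does not depend on $x$, so the third pattern also satisfies MAR. A record is complete with probability at least $\alpha\omega=80^{-8t}/6\ge e^{-36t}$.

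Now consider the ideal model. The triple of $g$ is constant exactly when $Y=g$. So the complete record $x(y)$ has probability
$$p_\zeta(y)\,\alpha(\omega+2c_y)=\alpha\omega,$$
which is constant in $\zeta$.

In pattern $(g,i)$, the revealed pair is $(0,0)$ when $Y\in E_i$. It has a single 1, in position $j$, when $Y\in E_j$ for $j\neq i$. These three observations have probabilities $\alpha(\lambda_{gi}\,p_\zeta(E_j)+e_j)$ for $j=1,2,3$, which are $t$-flat. The probability of revealing nothing is one minus the sum of all the others, so it is $t$-flat as well. ∎

**Theorem C.9 (Restatement of Theorem 5.2).** *Let $I=(i_1,\dots,i_s)$ be a uniformly random tuple of distinct indices in $[d]$. Use the model and mechanism above with $\zeta=(Z_{i_1},\dots,Z_{i_s})$. Under suitable legal answers, an algorithm making at most $d^{t/4}$ queries of tolerance $\tau_0=d^{-t/4}$ has imputation error above $1/4$ with probability $1-o(1)$.*

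*Proof.* Let $o_S(\zeta)$ be the observation law in the ideal model, and let $\bar o_S$ be its mean over $\zeta$. Write $\mathbb E_I$ for expectation in the ideal model with tuple $I$. Write $\mathbb E_0$ for the null model, in which $Z$ is uniform and $O\sim\bar o$ is independent of $Z$. The null does not depend on $I$.

Fix a query $\psi$ and put $\psi_S=\psi(\cdot,S)$. With $I(U)=\{i_j:j\in U\}$, Proposition C.8 gives
$$\mathbb E_I\psi-\mathbb E_0\psi=\sum_S\sum_{|U|>t}\widehat{o_S}(U)\,\widehat{\psi_S}(I(U)).$$
Since $o_S\ge0$, we have $|\widehat{o_S}(U)|\le\bar o_S$. By Cauchy–Schwarz,
$$(\mathbb E_I\psi-\mathbb E_0\psi)^2\le2^s\sum_{|U|>t}\sum_S\bar o_S\,\widehat{\psi_S}(I(U))^2 .$$
The set $I(U)$ is uniform among the subsets of $[d]$ of its size. By Parseval's identity, for $d\ge2s$ the right side has mean at most $4^s/\binom dt$ over $I$. Markov's inequality gives
$$\Pr_I\big[\,|\mathbb E_I\psi-\mathbb E_0\psi|>\tau_0/2\,\big]=O_t(d^{-t/2}). \tag{10}$$
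Passing from the ideal model to the true one changes an expectation by at most $2d^{-t}\le\tau_0/2$.

Fix the algorithm's coins and answer every query by its null expectation. This determines the queries and the output imputer independently of $I$. Define $\ell(x)=y_1$ if $x=x(y)$ for some $y$, and $\ell(x)=0$ otherwise. Let $\bar\ell(z,S)$ be the mean of $\ell(\hat X)$ when the imputer receives $(z,S)$. Append the $d$ further queries $\psi^{(n)}=z_n\bar\ell(z,S)$, $n\in[d]$.

There are at most $2d^{t/4}$ queries in total. By (10), with probability $1-o(1)$ all their true expectations are within $\tau_0$ of the null ones. On this event the answers are legal. Off it, the oracle may answer truthfully.

Bessel's inequality gives $\sum_n(\mathbb E_0\psi^{(n)})^2\le1$, so at most 11 indices have $\mathbb E_0\psi^{(n)}>0.3$. With probability $1-o(1)$, the index $i_1$ is not among them. In the true model we then have
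$$\mathbb E[Z_{i_1}\ell(\hat X)]\le0.3+\tau_0,\qquad \mathbb E[Z_{i_1}\ell(X)]\ge0.9-2d^{-t}.$$
The function $z_{i_1}\ell(x)$ takes values in $[-1,1]$. The imputation error is therefore at least $0.3-o(1)$, which exceeds $1/4$ for large $d$. ∎

## D Limitations

Our guarantees concern Algorithm 1 and say nothing about the MICE iteration itself. The incomplete variables are binary, the regressions must be exactly valid, and bounds on $B$ and $\delta$ must be supplied. The constants in the exponents are large, so the algorithm settles a complexity question and is not yet a practical method.

The lower bound applies to statistical query algorithms, and it uses a number of incomplete variables that grows as $\delta$ decreases. For a fixed small $k$, a running time polynomial in $1/\delta$ is not ruled out.
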